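# A Short Proof of the Optimal Saddle Point of Latent Space Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial examples can be produced by perturbing the latent code of a generative model. For Gaussian data and a linear generator, the paper *Disentangling Adversarial Robustness in Directions of the Data Manifold* gives a closed form for the model learned by training on such examples. Its proof restricts the attack to be linear and the covariance to be diagonal, and then uses a Hessian formula and Danskin's theorem. We give a short proof with neither restriction. It rests on two facts: 1. An explicit attack turns the data distribution into exactly the claimed Gaussian, so every other model does worse against that attack. 2. By the Cauchy–Schwarz inequality in the plane, no attack does more damage to that Gaussian.

## 1 INTRODUCTION

Adversarial training fits a model to worst-case perturbations of its data. The perturbation can be added to the input or to the latent code of a generator, and the two choices lead to different models. The paper *Disentangling Adversarial Robustness in Directions of the Data Manifold*, cited below as DAR, explains the difference in a Gaussian model. Its main result, Theorem 5, shows that latent space training preserves the mean and the eigenvectors of the data and enlarges the leading eigenvalues.

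The earlier arguments for this result and its relatives first solve the inner maximization for a general model and then optimize the resulting function. Neither stage is needed. It is enough to exhibit one attack and one model, and to check that each is a best response to the other.

**Contributions:** The closed form is due to earlier work. What we add is the proof.

- We prove DAR's Theorem 5 from one scalar quadratic equation, the inequality $\log t\le t-1$, and the two-term Cauchy–Schwarz inequality. We use no matrix derivative, no duality or minimax theorem, and no lemma of DAR.
- The proof covers all covariance matrices and all attacks, including nonlinear and randomized ones. It also shows that the minimizer and the multiplier $L$ exist and are unique.

Two supplementary propositions treat singular covariances and the restricted problems in DAR's appendix. The main proof depends on neither.

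## 2 RELATED WORK

**Adversarial training in the Gaussian model** Ilyas et al. (2019, Theorem 2) obtained the closed form for input perturbations and diagonal covariances. DAR adapts their analysis to the latent space. It solves the inner problem with a Lagrangian and the Woodbury identity, passes to linear attacks, and fixes the eigenvectors. It then changes to natural parameters, argues convexity from a Hessian formula of Daskalakis et al. (2018), applies Danskin's theorem, and solves the stationarity equations. Xiao et al. (2022) study the same model and write the outer minimization over the mean and the eigenvalues.

**Distributionally robust estimation** The closest result without a diagonal restriction is the Wasserstein shrinkage estimator of Nguyen et al. (2022, Theorem 3.1). After the attacked coordinates are rescaled, the eigenvalue formula below is theirs. They use the formula for the Wasserstein distance between Gaussians and strong duality to obtain a convex matrix program, which they then solve. They also find the worst-case distribution. Xie (2026) treats sample-wise perturbations, again by dualizing the inner problem.

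**Saddle points for the logarithmic loss** Our proof follows a known principle: under the logarithmic loss, the least favorable distribution is also the minimax forecast (Topsøe (1979); Grünwald and Dawid (2004)). Yue et al. (2024) use the analogous fact for the Frobenius loss. Bounding the loss pointwise by a function of the clean sample plus a multiple of the attack cost is also standard. It is the easy direction of the duality in Blanchet and Murthy (2019). In the present problem, this bound is a single application of Cauchy–Schwarz.

## 3 PROBLEM DESCRIPTION

**Original space adversarial training:** The learner chooses parameters $\Theta$ and pays a loss $\ell(x;\Theta)$. The adversary replaces $x$ by $x+\Delta x$, subject to a budget on $\Delta x$, and the learner minimizes the worst-case expected loss.

**Latent space adversarial training:** A sample is represented by a code $z$ and decoded by a generator $G$. The adversary now presents $G(z+\Delta z)$, and the budget applies to $\Delta z$.

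## 4 THEORETICAL ANALYSIS

This section recalls DAR's model and states the results. The proofs are in Appendix A.

### 4.1 THEORETICAL MODEL SETUP

**Gaussian mixture model** The two classes are $\mathcal N(\pm\mu_*,\Sigma_*)$ in $\mathbb R^d$. Multiplying each sample by its label reduces them to $\mathcal N(\mu_*,\Sigma_*)$. Write $\Sigma_*=U_*\operatorname{diag}(\lambda_1,\dots,\lambda_d)U_*^T$, where $\lambda_1\ge\dots\ge\lambda_d$ and $U_*$ has orthonormal columns $u_1,\dots,u_d$.

**Classifier** The parameters are $\Theta=(\mu,\Sigma)$. The loss is $\ell(x;\Theta)=-\log p_\Theta(x)$, where $p_\Theta$ is the density of $\mathcal N(\mu,\Sigma)$.

**Generative model** The generator is probabilistic PCA (Tipping and Bishop (1999)) with latent dimension $q<d$, where $\lambda_q>0$. Put

$$\sigma^2=\frac1{d-q}\sum_{i>q}\lambda_i,\qquad w_i=\sqrt{\lambda_i-\sigma^2}\ \ (i\le q),\qquad w_i=0\ \ (i>q),$$

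and $W=[\,w_1u_1,\dots,w_qu_q\,]$. The decoder is $x\mid z\sim\mathcal N(\mu_*+Wz,\sigma^2I)$. The encoder has independent coordinates $z_i\mid x\sim\mathcal N\big(w_iu_i^T(x-\mu_*)/\lambda_i,\ \sigma^2/\lambda_i\big)$.

### 4.2 MINIMAX PROBLEM OF LATENT SPACE ADVERSARIAL TRAINING

DAR considers three sampling strategies. Strategy 1 encodes and decodes by conditional means. Strategy 2 samples both steps. Strategy 3 draws $z\sim\mathcal N(0,I)$ and samples the decoder.

The decoder is affine, so under strategy $j$ the attacked point is $x'+W\Delta z$, where the unattacked output is

$$x'\sim\mathcal D_j'=\mathcal N\big(\mu_*,\,U_*\operatorname{diag}(\lambda_i^{(j)})U_*^T\big).$$

Strategy 1 multiplies the $i$-th centered coordinate by $w_i^2/\lambda_i$ for $i\le q$ and discards the others. Thus $\lambda_i^{(1)}=w_i^4/\lambda_i$ for $i\le q$, and $\lambda_i^{(1)}=0$ for $i>q$. Under strategy 2, each $z_i$ has variance $(w_i^2+\sigma^2)/\lambda_i=1$. Thus $\lambda_i^{(2)}=\lambda_i^{(3)}=w_i^2+\sigma^2$ for all $i$.

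DAR's problem (8) is

$$\min_{\Theta}\ \sup_{\mathbb E\|\Delta z\|^2=\varepsilon^2}F(\Theta,\Delta z),\qquad F(\Theta,\Delta z)=\mathbb E\,\ell(x'+W\Delta z;\Theta).\tag{1}$$

Here $\Delta z$ is any random vector in $\mathbb R^q$ jointly distributed with $x'$. Two points in this formulation need to be made precise.

**The budget** DAR prints the constraint in its (8) and (10) without squares. The constraint used in its proof, in its (11) and in the Lagrangian of its Lemma 6, is the mean-square constraint above. The squares are necessary. If $W\ne0$, take $\Delta z=(\varepsilon/p)e_1$ on an event of probability $p$, and $\Delta z=0$ otherwise. Then $\mathbb E\|\Delta z\|=\varepsilon$, while the loss of every model tends to $+\infty$ as $p\to0$.

**The support** Let $r$ be the number of positive $\lambda_i^{(j)}$; these are the first $r$. Since $w_i=0$ for $i>r$, every attacked point lies in

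$$\mathcal A=\mu_*+\operatorname{span}(u_1,\dots,u_r).$$

In (1), densities are taken on $\mathcal A$, and $\Theta$ ranges over all nondegenerate Gaussians on $\mathcal A$. For $r=d$, this means all $\mu\in\mathbb R^d$ and all $\Sigma\succ0$. For $r<d$, DAR's solution has no density on $\mathbb R^d$, so a convention is needed. Proposition 2 shows that working in $\mathbb R^d$ and passing to a limit gives the same answer.

### 4.3 SADDLE POINT ANALYSIS

**Theorem 1** (Main result: optimal saddle point; DAR, Theorem 5). *For $\varepsilon>0$ and $j\in\{1,2,3\}$, problem (1) has the unique minimizer $\Theta_{ls}=(\mu_*,\Sigma_{ls})$, where $\Sigma_{ls}=U_*\operatorname{diag}(\lambda_i^{ls})U_*^T$ and*

$$\lambda_i^{ls}=\begin{cases}\dfrac14\left[2\lambda_i^{(j)}+\dfrac{4(\lambda_i-\sigma^2)}{L}+2\lambda_i^{(j)}\sqrt{1+\dfrac{4(\lambda_i-\sigma^2)}{\lambda_i^{(j)}L}}\right],& i\le q,\\[3mm] \lambda_i^{(j)},& i>q.\end{cases}\tag{2}$$

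*The first expression is read as $0$ when $\lambda_i^{(j)}=0$. If $W\neq0$, then $L$ is the unique positive solution of*

$$\sum_{i\le r}\frac{w_i^2}{L^2\lambda_i^{ls}}=\varepsilon^2.\tag{3}$$

*If $W=0$, then (2) does not depend on $L$.*

The optimal attack stretches each coordinate. Spending $c_i^2$ of the budget in direction $u_i$ raises the standard deviation there by $w_ic_i$, and the learner fits the stretched Gaussian.

When $\Sigma_*$ has rank $q$, the budget is split equally and $\Sigma_{ls}=(1+\varepsilon/\sqrt q)^2\,\Sigma_*$. The proof also applies with $q=d$, every $w_i=1$, and $\lambda_i^{(j)}=\lambda_i>0$. It then gives the original space formula of Ilyas et al. (2019).

The next result shows that the zero eigenvalues in (2) do not come from the support convention.

**Proposition 2** (Singular covariance). *Let $r<d$, let $\Pi$ be the orthogonal projection onto $\operatorname{span}(u_{r+1},\dots,u_d)$, and let $0<\tau\le\min_{i\le r}\lambda_i^{ls}$. Pose (1) with densities on $\mathbb R^d$, over all $\mu\in\mathbb R^d$ and $\Sigma\succeq\tau I$. The unique minimizer is $(\mu_*,\Sigma_{ls}+\tau\Pi)$, which tends to $\Theta_{ls}$ as $\tau\to0$.*

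DAR's appendix replaces (1) by two restricted problems, its (10) and (11), in which the available attacks depend on the learner's mean. They have the same solution.

**Proposition 3** (Linear attacks). *Let $W\ne0$. Then $\Theta_{ls}$ remains the unique minimizer of (1) if the attacks against $(\mu,\Sigma)$ must have the form $\Delta z=M(x'-\mu)$. The same holds if, in addition, $M$ and $\Sigma$ must be diagonal in the eigenbasis.*

## 5 CONCLUSION

The optimal model of latent space adversarial training is the distribution of the optimally attacked data. Once that attack is written down, each half of the saddle point property follows from one elementary inequality.

**Future works** Like DAR's theorem, Theorem 1 concerns a budget that holds on average. The optimal attack is unbounded, so the argument does not settle the problem with the constraint $\|\Delta z\|\le\varepsilon$ on every sample.

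## REFERENCES

DAR. *Disentangling Adversarial Robustness in Directions of the Data Manifold.* Manuscript.

J. Blanchet and K. Murthy. Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research*, 2019.

C. Daskalakis, T. Gouleakis, C. Tzamos, and M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. *FOCS*, 2018.

P. D. Grünwald and A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics*, 2004. arXiv:math/0410076.

A. Ilyas, S. Santurkar, D. Tsipras, L. Engstrom, B. Tran, and A. Madry. Adversarial examples are not bugs, they are features. *NeurIPS*, 2019. arXiv:1905.02175.

V. A. Nguyen, D. Kuhn, and P. Mohajerin Esfahani. Distributionally robust inverse covariance estimation: The Wasserstein shrinkage estimator. *Operations Research*, 2022. arXiv:1805.07194.

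M. E. Tipping and C. M. Bishop. Probabilistic principal component analysis. *Journal of the Royal Statistical Society B*, 1999.

F. Topsøe. Information-theoretical optimization techniques. *Kybernetika*, 1979.

J. Xiao, L. Yang, Y. Fan, J. Wang, and Z.-Q. Luo. Understanding adversarial robustness against on-manifold adversarial examples. arXiv:2210.00430, 2022.

Y. Xie. Adversarially perturbed precision matrix estimation. arXiv:2601.06807, 2026.

M.-C. Yue, Y. Rychener, D. Kuhn, and V. A. Nguyen. A geometric unification of distributionally robust covariance estimators: Shrinking the spectrum by inflating the ambiguity set. arXiv:2405.20124, 2024.

## OVERVIEW

Appendix A.1 contains the whole proof of the main theorem. Appendix A.2 proves the two supplementary propositions.

## A PROOF OF THE THEOREMS

### A.1 SADDLE POINT ANALYSIS

**Theorem 1** (restated). *The unique minimizer of (1) is the model $\Theta_{ls}$ given by (2) and (3).*

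Proof: Use coordinates on $\mathcal A$ with origin $\mu_*$ and axes $u_1,\dots,u_r$. This only relabels the learner's choices. Put $a_i=(\lambda_i^{(j)})^{1/2}>0$ for $i\le r$, and set $\Delta z_i=0$ for $i>q$. The attacked point $y=x'+W\Delta z$ has coordinates

$$y_i=a_ig_i+w_i\Delta z_i,\qquad g\sim\mathcal N(0,I_r).$$

All sums below run over $i\le r$.

**Step 1: the candidate.** For $L>0$, let $s_i=\frac12\big(a_i+\sqrt{a_i^2+4w_i^2/L}\big)$. This is the positive root of

$$s_i^2=a_is_i+w_i^2/L.\tag{4}$$

Squaring the expression for $s_i$ gives (2), so $\Theta_{ls}=(0,\operatorname{diag}(s_i^2))$. Put $c_i=w_i/(Ls_i)$. Dividing (4) by $s_i$ and by $s_i^2$ gives

$$s_i=a_i+w_ic_i,\qquad 1=a_i/s_i+Lc_i^2.\tag{5}$$

Suppose $W\neq0$. The quantity $Ls_i=\frac12\big(La_i+\sqrt{L^2a_i^2+4Lw_i^2}\big)$ increases continuously and strictly from $0$ to $\infty$ with $L$. Hence exactly one $L$ satisfies $\sum c_i^2=\varepsilon^2$, which is (3). Fix this $L$, and define a feasible attack by $\Delta z_i^*=c_ig_i$ for $i\le r$, with any remaining coordinates zero.

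**Step 2: $\Theta_{ls}$ is the unique best response to $\Delta z^*$.** Under $\Delta z^*$, equation (5) gives $y_i=s_ig_i$. So $y$ has density $p_{\Theta_{ls}}$. Since $-\log t>1-t$ for $t\ne1$, every $\Theta\ne\Theta_{ls}$ satisfies Gibbs' inequality

$$F(\Theta,\Delta z^*)-F(\Theta_{ls},\Delta z^*)=\mathbb E\Big[-\log\frac{p_\Theta(y)}{p_{\Theta_{ls}}(y)}\Big]>\mathbb E\Big[1-\frac{p_\Theta(y)}{p_{\Theta_{ls}}(y)}\Big]=0.\tag{6}$$

If $W=0$, then $y_i=s_ig_i$ for every attack and every $L$, so this step alone proves the theorem.

**Step 3: $\Delta z^*$ is a best response to $\Theta_{ls}$.** Up to an additive constant, $2F(\Theta_{ls},\Delta z)$ equals $\mathbb E\sum y_i^2/s_i^2$. By Cauchy–Schwarz and (4),

$$y_i^2=(a_ig_i+w_i\Delta z_i)^2\le\Big(a_is_i+\frac{w_i^2}{L}\Big)\Big(\frac{a_i}{s_i}g_i^2+L\,\Delta z_i^2\Big)=s_i^2\Big(\frac{a_i}{s_i}g_i^2+L\,\Delta z_i^2\Big).$$

Divide by $s_i^2$, sum, and take expectations. For every feasible attack, (5) gives

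$$\mathbb E\sum\frac{y_i^2}{s_i^2}\le\sum\frac{a_i}{s_i}+L\varepsilon^2=\sum\Big(\frac{a_i}{s_i}+Lc_i^2\Big)=r.$$

The attack $\Delta z^*$ attains $r$, because it makes $y_i/s_i=g_i$.

Steps 2 and 3 show that, for every $\Theta\ne\Theta_{ls}$,

$$\sup_{\Delta z}F(\Theta,\Delta z)\ \ge\ F(\Theta,\Delta z^*)\ >\ F(\Theta_{ls},\Delta z^*)\ =\ \max_{\Delta z}F(\Theta_{ls},\Delta z).\qquad\square$$

**Remark.** Our $L$ is DAR's multiplier. DAR determines $L$ by requiring the attack $W^T(L\Sigma-WW^T)^{-1}(x'-\mu)$ to exhaust the budget. At $\Theta_{ls}$, the $i$-th coordinate of that attack is $w_ia_ig_i/(Ls_i^2-w_i^2)$, which equals $c_ig_i$ by (4).

### A.2 SINGULAR COVARIANCE AND LINEAR ATTACKS

We keep the notation of Appendix A.1. The argument in (6) shows that any nondegenerate Gaussian is the unique minimizer of the expected loss on its own samples.

**Proposition 2** (restated). *With densities on $\mathbb R^d$ and the constraint $\Sigma\succeq\tau I$, the unique minimizer is $\Theta_\tau=(\mu_*,\Sigma_{ls}+\tau\Pi)$.*

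Proof: The bound on $\tau$ makes $\Theta_\tau$ feasible. On $\mathcal A$, its loss differs from that of $\Theta_{ls}$ by the constant $\frac{d-r}2\log(2\pi\tau)$. By Step 3, $\Delta z^*$ is therefore a best response to $\Theta_\tau$. (If $W=0$, let $\Delta z^*$ be any feasible attack.)

Let $y=x'+W\Delta z^*$, and let $\eta\sim\mathcal N(0,\tau\Pi)$ be independent of $y$. Expanding the quadratic term of the loss gives

$$\mathbb E\,\ell(y;\mu,\Sigma)=\mathbb E\,\ell(y+\eta;\mu,\Sigma)-\frac\tau2\operatorname{tr}(\Pi\Sigma^{-1}).$$

Since $y+\eta$ has density $p_{\Theta_\tau}$, the first term on the right is uniquely minimized at $\Theta_\tau$. Also, $\Sigma\succeq\tau I$ gives $\tau\operatorname{tr}(\Pi\Sigma^{-1})\le d-r$, with equality at $\Theta_\tau$. So $\Theta_\tau$ is the unique best response to $\Delta z^*$, and the last display in the proof of Theorem 1 applies. $\square$

**Proposition 3** (restated). *The unique minimizer is still $\Theta_{ls}$ for attacks $M(x'-\mu)$, both in the general case and in the diagonal case.*

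Proof: We work in the coordinates of Appendix A.1, where $\mu_*=0$. When $\mu=0$, the attack $\Delta z^*$ has the required form, with diagonal entries $c_i/a_i$. By Steps 2 and 3, the worst-case loss at $\Theta_{ls}$ is

$$V=\frac r2\log(2\pi e)+\sum\log s_i,$$

and it is larger at every other model with $\mu=0$. It remains to find an attack with loss above $V$ when $\mu\ne0$.

Put $v=x'-\mu$ and $C=\operatorname{diag}(a_i^2)$. Let $B$ be $\mathbb E\,vv^T=C+\mu\mu^T$ in the general case, and the diagonal part of this matrix in the diagonal case. Let $B=RR^T$ be the Cholesky factorization, with $R$ lower triangular. Since $B\succeq C$,

$$R_{ii}^2=\min\{\xi^TB\xi:\ \xi_i=1,\ \xi_k=0\text{ for }k>i\}\ge a_i^2.$$

Since $B\ne C$, we have $\det B>\det C$, so at least one of these inequalities is strict.

Put $h=R^{-1}v$ and $\Delta z_i=c_ih_i$. This attack has the required form, and it is feasible because $\mathbb E\,h_i^2=1$. It gives $y-\mu=Th$, where $T=R+\operatorname{diag}(w_ic_i)$ is triangular.

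In the general case $\mathbb E\,hh^T=I$, and in the diagonal case $T$ and $\Sigma$ are diagonal. In both cases, the loss $\mathbb E\,\ell(Th;0,\Sigma)$ is unchanged if $h$ is replaced by a standard Gaussian vector. By the argument in (6), it is at least

$$\frac r2\log(2\pi e)+\log\det T=\frac r2\log(2\pi e)+\sum\log(R_{ii}+w_ic_i)>V,$$

where the last inequality uses $s_i=a_i+w_ic_i$. $\square$
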